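# Leverage-Aware Truncated Methods for Online Learning with Rare Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-aware truncation aims to let an online learner use rare but informative features without paying for the uninformative ones. We prove a guarantee of this kind with no statistical model and no eigenvalue condition. Consider $T$ rounds of regression with the squared loss, examples of norm at most 1 and labels in $[-1,1]$. Given $T$ and $B$, our deterministic polynomial-time algorithm has regret $O(1+r(\mathbf u)\log^2(BT))$ on every sequence, against every weight vector $\mathbf u$ of norm at most $B$. Here $r(\mathbf u)$ is the rank of the examples on which $\mathbf u$ predicts a nonzero value. Classical logarithmic bounds have the rank of all examples in its place. In particular, if $\mathbf u$ uses $s$ features, each co-occurring with at most $D$ features, the regret is $O(sD\log^2(BT))$, however numerous or collinear the features are. The algorithm truncates its own predictions at a level set by their leverage scores, and it does not output a sparse weight vector. We also give a bound for Lipschitz losses, a faster randomized version for sequences fixed in advance, and an extension that allows $h$ unrestricted features at the cost of a factor $1+h$, up to logarithms.

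**Keywords:** Online Learning, Sparsity Regret Bounds, Rare Features, Leverage Scores, Truncation.

## 1 Introduction

In many prediction tasks the vocabulary is large, most features are rare, and only a few of them matter. Online methods with $L_1$-regularization [9, 19, 25] suppress useless features by truncating small weights. Oiwa et al. [21] observed that a common threshold also suppresses useful features that are rare or have a small value range. They noted that the usual remedies, such as TF-IDF and normalization, need the data in advance. They therefore gave each feature its own threshold, computed from its past updates, and stated an $O(\sqrt T)$ bound on the regularized regret.

That bound has the same order as the bound for a common threshold, so it does not express the intended benefit. One would like each rare informative feature to cost about as much as a single parameter, and the other features to cost nothing. For the squared loss, a parameter costs $O(\log T)$ regret.

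Existing methods reach only part of this goal. Second-order methods have logarithmic regret, but they pay for every feature. Coordinate-wise methods pay only for the features that the comparator uses, but at a square-root rate. Exponential weights achieve both, but no polynomial-time implementation is known in general. Even in the batch setting, efficient fast rates usually require a restricted eigenvalue condition. Rare features readily violate it, since two rare words may nearly always appear together.

In this paper, we measure the rarity of an *example* by its leverage score, and we truncate *predictions*. We call the resulting method leverage-aware truncation (LAT). Let the examples have norm at most 1, and let the comparator have norm at most a known $B$. Our results are the following.

- **Main bound.** For the squared loss with bounded labels, LAT has regret $O(1+r(\mathbf u)\log^2(BT))$, where
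 $$r(\mathbf u)=\operatorname{rank}\{\mathbf x_t:\langle\mathbf u,\mathbf x_t\rangle\neq0\}.$$
 This rank does not depend on the basis, so value ranges enter only through $\log B$. The bound also holds for strongly convex Lipschitz losses when the comparator's predictions lie in $[-1,1]$.
- **Lipschitz losses.** For convex Lipschitz losses and such comparators, LAT has regret $O(1+\log(BT)\sum_j\sqrt{n_j})$. The feature frequencies $n_j$ may be counted in the best basis in hindsight.
- **Frequent features.** For the losses in the main bound, an extension handles every $s$-sparse comparator. Its regret is $O(s(1+h)D\log^3(BT))$ if all but $h$ features co-occur with at most $D$ features.

These results do not give regret $s\cdot\mathrm{polylog}(BT)$ on every design. Section 4 describes the case that remains open.

Section 2 gives the setting and earlier work. Section 3 presents LAT, its regret bound and a lazy version. Section 4 treats frequent features. Section 5 evaluates the bounds, and Section 6 concludes. The longer proofs are in the Appendix.

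## 2 Linear Online Supervised Learning

### 2.1 Problem Setting

We write $x^{(j)}$ for the $j$-th entry of a vector $\mathbf x$, and $[a]_+=\max(a,0)$. The function $\operatorname{clip}$ is the projection onto $[-1,1]$. The horizon $T\ge2$ and a norm bound $B\ge1$ are known. Throughout,
$$\lambda=\frac1{B^2T},\qquad \Lambda=3\ln(3BT).$$
In round $t$, the learner takes three steps.

1. Receive $\mathbf x_t\in\mathbf R^d$ with $\|\mathbf x_t\|_2\le1$.
2. Predict $\hat y_t\in[-1,1]$.
3. Observe a loss function $\ell_t$ and suffer $\ell_t(\hat y_t)$.

If $\mathbf x_t=\mathbf 0$, the learner predicts 0 and has no regret, so we assume $\mathbf x_t\ne\mathbf 0$. Except in Section 3.3, the sequence may depend on the learner's earlier predictions. Running times count operations on real numbers.

For a comparator $\mathbf u$, put $f_t=\langle\mathbf u,\mathbf x_t\rangle$ and $\Delta_t=\hat y_t-f_t$. The regret is
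$$R_T(\mathbf u)=\sum_{t=1}^T\{\ell_t(\hat y_t)-\ell_t(f_t)\}.$$
It contains no regularization term. We treat two classes of losses together.

- **Squared loss.** Here $\ell_t(a)=(a-y_t)^2/4$ with $|y_t|\le1$, and we set $\mu=1/4$. Every $\mathbf u$ with $\|\mathbf u\|_2\le B$ is *admissible*.
- **General losses.** Here $\ell_t$ is 1-Lipschitz and $2\mu$-strongly convex on $[-1,1]$, for a known $\mu\in[0,1]$. A comparator is *admissible* if $\|\mathbf u\|_2\le B$ and $|f_t|\le1$ for all $t$. This class contains the logistic loss, with constant $\mu>0$, and the hinge loss, with $\mu=0$.

Let $g_t$ be the subgradient of least absolute value, at $\hat y_t$, of $\ell_t$ restricted to $[-1,1]$. Then $|g_t|\le1$, and every admissible comparator satisfies
$$\ell_t(\hat y_t)-\ell_t(f_t)\le g_t\Delta_t-\mu\Delta_t^2. \tag{1}$$
Moreover, $g_t\ge0$ if $\hat y_t=1$, and $g_t\le0$ if $\hat y_t=-1$. Thus
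$$\hat y_t=\operatorname{clip}(F)\quad\Longrightarrow\quad g_t\hat y_t\le g_tF. \tag{2}$$

### 2.2 Related Works

The Vovk–Azoury–Warmuth forecaster [1, 24] and the online Newton step [14] have regret of order $d\log T$. In these bounds, $d$ can be replaced by the rank of all the examples. Gerchinovitz [13] obtained sparsity regret bounds on arbitrary sequences, of order $s$ up to logarithms, by exponential weighting. Gaillard and Wintenberger [11] gave efficient algorithms whose sparse fast rates require conditions on the risk.

AdaGrad [8] adapts to feature frequency. The scale-invariant methods of Kotłowski [18] and Kempka et al. [17] also adapt to value range. Up to logarithms, their regret is $\sum_j|u^{(j)}|\,(\sum_t(x_t^{(j)})^2)^{1/2}$, which depends on the basis. Methods invariant under all linear maps [5, 18] have bounds of the form $(d\sum_tf_t^2)^{1/2}$, which do not reflect frequency.

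For batch regression, Zhang et al. [26] constructed a design on which convex coordinate-separable penalties attain only the slow rate. Kelner et al. [15, 16] handled ill-conditioned Gaussian designs with small treewidth or few outlying eigenvalues. Chandrasekaran et al. [3] handled arbitrary designs when the support is uniformly random. The closest result to our corollary on co-occurrence is [15, Appendix D], which treats Gaussian designs with a $D$-sparse covariance matrix in time $D^{O(s)}$ times a polynomial. These batch results assume a linear model with independent noise. Our corollary restricts the zero pattern of the examples rather than that of a covariance. It allows arbitrary labels, and the running time does not depend on $s$ or $D$.

We use several known tools. The one-dimensional learner of Lemma 2 is a betting algorithm [18, 22] based on Robbins' normal mixture [23]. The soft-thresholding argument follows Donoho and Johnstone [7], and the lazy version uses online leverage sampling [4]. Lemma 1 consists of standard least-squares identities. Our use of them is related to the decorrelation method of Deshpande et al. [6].

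## 3 Leverage-Aware Truncated Methods

Suppose that binary features A and B each occur about $n$ times and differ in only $\sqrt n$ rounds. Their difference may predict those rounds perfectly and gain order $\sqrt n$. A coordinate-wise bound also charges order $\sqrt n$ for this comparator, so it need not guarantee any gain. The rare informative object here is a combination of features, and counting single features does not detect it.

We therefore measure rarity without reference to coordinates. Define
$$\mathbf V_t=\lambda\mathbf I+\sum_{i\le t}\mathbf x_i\mathbf x_i^\top,\qquad z_{ti}=\mathbf x_t^\top\mathbf V_t^{-1}\mathbf x_i\quad(i\le t),\qquad \tau_t=z_{tt}. \tag{3}$$
The number $\tau_t\in(0,1)$ is the online leverage score. When every example is a coordinate vector, the $n$-th occurrence of a feature has leverage about $1/n$. Let $\mathbf Z$ be the lower triangular $T\times T$ matrix with entries $z_{ti}$, and let $\mathbf f=(f_1,\dots,f_T)$.

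**Lemma 1.** *The following statements hold for any vectors $\mathbf x_t$ of norm at most 1, including zero vectors.*

*(a) If $\|\mathbf u\|_2\le B$, then $\mathbf f=\mathbf Z\mathbf f+\boldsymbol\rho$ with $\|\boldsymbol\rho\|_2\le T^{-1/2}$.*

*(b) For every $i$, $\sum_{t\ge i}z_{ti}^2\le2\tau_i$.*

*(c) For every set $\mathcal S$ of rounds, $\sum_{t\in\mathcal S}\tau_t\le\Lambda\operatorname{rank}\{\mathbf x_t:t\in\mathcal S\}$.*

*(d) The operator norm of $\mathbf Z$ is at most 2.*

The lemma suggests a change of variables. Round $i$ creates a new feature, whose value in round $t\ge i$ is $z_{ti}$. By (a), the comparator is almost exactly linear in the new features, and *its weight on feature $i$ is its own prediction $f_i$*. A comparator that is usually silent thus becomes a sparse vector. By (b), the total energy of feature $i$ is at most $2\tau_i$, whatever examples come later.

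The learner also has an estimate of the new weight $f_i$, namely its own prediction $\hat y_i$. The error of this estimate is $\Delta_i$, and the negative term in (1) can pay for it. This is why no eigenvalue condition is needed.

### 3.1 Betting Method with Leverage-Aware Truncation

Each new feature is handled by a *bettor*. A bettor has a parameter $q>0$, a state that starts at $(S,Q)=(0,q)$, and a potential
$$\Phi(S,Q)=T^{-1}\sqrt{q/Q}\,\exp\{S^2/(2Q)\}.$$
On input $z$, it sets $Q\leftarrow Q+z^2$ and outputs
$$p=\tfrac12\{\Phi(S+z,Q)-\Phi(S-z,Q)\}.$$
After the subgradient $g$ is observed, it sets $S\leftarrow S-gz$.

**Lemma 2.** *Suppose that a bettor runs for at most $T$ rounds, with inputs $z_t$, outputs $p_t$ and $|g_t|\le1$. Let $Q$ be the final value of its second state variable. Then, for every real $\phi$,*
$$\sum_tg_t(p_t-\phi z_t)\le\frac1T+|\phi|\sqrt{2Q\ln\left(1+|\phi|QT^{3/2}q^{-1/2}\right)}. \tag{4}$$

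Set
$$\gamma_t=\sqrt{6\Lambda\tau_t},\qquad\theta_t=\gamma_t/(4\mu),$$
with $\theta_t=\infty$ if $\mu=0$. In round $t$, LAT starts bettor $t$ with $q=\tau_t$. It gives the input $z_{ti}$ to each bettor $i\le t$ and receives an output $p_{ti}$. It then defines its prediction $\hat y_t$ and the truncated prediction $c_t$ by
$$\hat y_t=\operatorname{clip}\Big(\sum_{i\le t}(z_{ti}c_i+p_{ti})\Big),\qquad c_t=\operatorname{sign}(\hat y_t)\,\big[|\hat y_t|-\theta_t\big]_+. \tag{5}$$
Finally, it passes $g_t$ to all bettors. Thus $c_i$ is the initial weight of feature $i$, and bettor $i$ learns a correction to it.

The right-hand side of the first equation depends on $\hat y_t$ only through $\tau_tc_t$. It has a bounded number of linear pieces, each of slope less than 1. Hence (5) has a unique solution, which is found in constant time once the other terms are summed. Round $t$ takes $O(d^2+td)$ operations.

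### 3.2 Regret Analysis of LAT

**Theorem 1.** *On every sequence, and for every admissible $\mathbf u$, LAT satisfies*
$$R_T(\mathbf u)\le2+\sum_{t=1}^T\min\left\{2\sqrt{6\Lambda\tau_t}\,|f_t|,\ \frac{3\Lambda\tau_t}{\mu}\right\}, \tag{6}$$
*where the second term in the minimum is infinite if $\mu=0$. In particular, if $\mu>0$,*
$$R_T(\mathbf u)\le2+\frac{3\Lambda^2}{\mu}\,r(\mathbf u). \tag{7}$$

The sum in (6) is a capped, weighted $L_1$ penalty on the comparator's predictions. A round with $f_t=0$ costs nothing. The penalty is not convex, but LAT never has to minimize it.

To translate the theorem into features, define the *load* of feature $j$ as
$$L_j=\sum_{t:\,x_t^{(j)}\ne0}\tau_t.$$
Let $n_j$ be the number of occurrences of $j$. Let $D_j$ be the number of features, including $j$, that occur together with $j$ in at least one example.

**Corollary 1.** *If $\mu>0$, every admissible $\mathbf u$ satisfies*
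$$R_T(\mathbf u)\le2+\frac{3\Lambda}{\mu}\sum_{j:\,u^{(j)}\neq0}L_j,\qquad\text{where}\quad L_j\le\min\{n_j,\Lambda D_j\}.$$
*If each example has at most $k$ nonzero entries, then for every $\delta>0$ all but at most $\delta d$ features have $L_j\le k\Lambda/\delta$.*

*Proof.* If $f_t\ne0$, some feature used by $\mathbf u$ occurs in $\mathbf x_t$, so (6) gives the regret bound. We have $L_j\le n_j$ because $\tau_t<1$. The examples containing $j$ have rank at most $D_j$, so Lemma 1(c) gives $L_j\le\Lambda D_j$. Finally, $\sum_jL_j\le k\sum_t\tau_t\le kd\Lambda$. ∎

Thus every sequence of $k$-sparse examples has an exceptional set of at most $\delta d$ features. Against all admissible $s$-sparse comparators that avoid this set, the regret is $O(sk\Lambda^2/(\mu\delta))$. This includes comparators whose features nearly cancel.

The first term in the minimum in (6) needs no curvature. By the Cauchy–Schwarz inequality and Lemma 1(c), it gives
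$$R_T(\mathbf u)\le2+5\Lambda\Big(r(\mathbf u)\sum_tf_t^2\Big)^{1/2},$$
which has $r(\mathbf u)$ in place of $d$. It also adapts to frequency in every basis at once.

**Corollary 2.** *Let $\mu\ge0$. For any invertible matrix $\mathbf M$, let $n_j(\mathbf M)$ count the rounds with $(\mathbf M\mathbf x_t)^{(j)}\ne0$. Every admissible $\mathbf u$ satisfies*
$$R_T(\mathbf u)\le2+24\Lambda\,\max_t|f_t|\,\sum_j\sqrt{n_j(\mathbf M)}.$$

The matrix $\mathbf M$ may be any invertible linear pre-processing chosen after all the data are seen. LAT does not need to know it.

### 3.3 Lazy Update

LAT keeps one bettor for every past round. The lazy version keeps bettors only for a random sample of rounds. It starts with $\tilde{\mathbf V}_0=\lambda\mathbf I$ and computes
$$\pi_t=\min\{1,\ \mathbf x_t^\top\tilde{\mathbf V}_{t-1}^{-1}\mathbf x_t\}.$$

If $\pi_t=1$, it predicts 0 and leaves the bettors unchanged. Otherwise, each stored round $i<t$ receives the input $z_{ti}=\mathbf x_t^\top\tilde{\mathbf V}_{t-1}^{-1}\mathbf x_i/\pi_i$. The prediction is then (5), with the sum restricted to these rounds, and their bettors are updated with $g_t$. In both cases, $c_t$ is computed with $\pi_t$ in place of $\tau_t$.

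Round $t$ is then stored with probability $\pi_t$. Storing it adds $\mathbf x_t\mathbf x_t^\top/\pi_t$ to $\tilde{\mathbf V}$ and starts a bettor with $q=1/\pi_t$.

**Theorem 2.** *Let $\mu>0$, and let the sequence be fixed in advance. For every admissible $\mathbf u$, the lazy version satisfies*
$$\mathbb E\,R_T(\mathbf u)\le3+5\sqrt\Lambda+\frac{5\Lambda^2}{\mu}\,r(\mathbf u).$$
*The expected number of stored rounds is at most $d\Lambda/\ln2$. If each example has at most $k$ nonzero entries, the expected total time is $O(kdT\Lambda+d^3\Lambda)$.*

## 4 LAT with Cumulative Load

If the comparator uses a frequent feature, such as an intercept, then $r(\mathbf u)$ can equal $d$. In this case we truncate toward a reference model on the frequent features, rather than toward zero. Rounds containing a rare informative feature are outliers for this model, and the learner does not know which rounds they are. We therefore limit the influence of every round in proportion to its leverage.

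Assume $\mu>0$ and fix a parameter $m\ge1$. Let $H_t$ be a set of features that is known when $\mathbf x_t$ arrives. Let $\bar{\mathbf x}_t$ agree with $\mathbf x_t$ on $H_t$ and be zero elsewhere. The reference model is a weighted ridge regression on the learner's own predictions:
$$\mathbf U_t=\lambda\mathbf I+\sum_{i\le t}\omega_i\bar{\mathbf x}_i\bar{\mathbf x}_i^\top,\qquad\mathbf w_t=\mathbf U_t^{-1}\sum_{i\le t}\omega_i\hat y_i\bar{\mathbf x}_i.$$
Put $a_t=\langle\mathbf w_{t-1},\bar{\mathbf x}_t\rangle$, $\kappa_t=\bar{\mathbf x}_t^\top\mathbf U_{t-1}^{-1}\bar{\mathbf x}_t$ and $\vartheta_t=4\gamma_t/\mu$. The weight of round $t$ is
$$\omega_t=\left(\max\left\{1,\ \frac{m\kappa_t}{\tau_t},\ \frac{(\hat y_t-a_t)^2}{\vartheta_t^2}\right\}\right)^{-1}. \tag{8}$$
Thus $\omega_t=1$ when the reference model is confident and agrees with the prediction.

Let $\mathbf Z'$ be the matrix that (3) defines for the vectors $\omega_t\bar{\mathbf x}_t$, and let $\mathbf Y=\mathbf Z\mathbf Z'$. Besides the bettors of LAT, we run a second family. Its $i$-th bettor starts in round $i$ with $q=1/T$, receives $Y_{ti}$, and outputs $p'_{ti}$. Define
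$$F_t(\hat y_t)=\sum_{i\le t}\left\{z_{ti}(1-\omega_i)\hat y_i+p_{ti}+Y_{ti}\,\omega_ia_i+p'_{ti}\right\}. \tag{9}$$
This is a continuous function of the candidate prediction $\hat y_t$, which also enters through $\omega_t$.

We predict $1$ if $F_t(1)\ge1$. Failing that, we predict $-1$ if $F_t(-1)\le-1$. Otherwise, bisection finds a prediction with $|F_t(\hat y_t)-\hat y_t|\le1/T$. Every exponent in $\Phi$ is at most $T/2$, every inverted matrix dominates $\lambda\mathbf I$, and $\tau_t\ge\|\mathbf x_t\|_2^2/(T+1)$. Hence $F_t$ has Lipschitz constant $e^{O(T)}\mathrm{poly}(B/\|\mathbf x_t\|_2)$, and $O(T+\log(B/\|\mathbf x_t\|_2))$ bisection steps suffice.

**Lemma 3.** *Let $h=|\bigcup_tH_t|$. For an admissible $\mathbf u$, let $\mathcal O=\{t:\langle\mathbf u,\mathbf x_t-\bar{\mathbf x}_t\rangle\ne0\}$. If $\sum_{t\in\mathcal O}\tau_t\le m/4$, then*
$$R_T(\mathbf u)\le280\,m(1+h)\Lambda^2/\mu.$$

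The frequent features can be selected online. For a level $L$, let $H_t$ consist of the features whose cumulative load over rounds $1,\dots,t$ exceeds $L$. We run one copy of the method for each pair
$$L\in\{2^0,\dots,2^{\lceil\log_2T\rceil}\},\qquad m\in\{2^2,\dots,2^{2+\lceil\log_2T\rceil}\}.$$
The final prediction is the exponentially weighted average of the copies, with learning rate $2\mu$.

**Theorem 3.** *Let $\mu>0$, and order the final loads as $L_{(1)}\ge\dots\ge L_{(d)}$. On every sequence, for every $s\ge1$ and every admissible $s$-sparse $\mathbf u$, this deterministic algorithm satisfies*
$$R_T(\mathbf u)=O\left(\frac{s\Lambda^2}{\mu}\,\min_{0\le h<d}\,(1+h)\big(1+L_{(h+1)}\big)\right). \tag{10}$$
*Its time in round $t$ is polynomial in $T$, $d$ and $\log(B/\|\mathbf x_t\|_2)$.*

If all but $h$ features have $D_j\le D$, the regret is therefore $O(s(1+h)D\Lambda^3/\mu)$. The algorithm is not told $s$, $h$ or $D$.

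The minimum in (10) is a product of rank and frequency, as in Zipf's law. For $k$-sparse examples, the total load is at most $kd\Lambda$. Suppose that it follows a power law, in the sense that $L_{(j)}\le1+Cj^{-\alpha}$ with $\alpha>0$ and $\sum_{j\le d}Cj^{-\alpha}\le kd\Lambda$. Take $h=0$ if $\alpha\le1$, and $h+1=\lceil d^{1/\alpha}\rceil$ otherwise. This gives
$$R_T(\mathbf u)=O\big(sk\,d^{\min(\alpha,1/\alpha)}\Lambda^3/\mu\big).$$
The dependence on $d$ is sublinear for every $\alpha\ne1$. At $\alpha=1$, a case of interest for text, Theorem 3 does not improve on second-order methods. Corollary 1 still applies there to comparators supported on features of small load.

## 5 Evaluation

We evaluate the bounds theoretically. The following lower bound is essentially Vovk's [24].

**Proposition 1.** *Let $1\le r\le\min(d,T)$ and $B\ge\sqrt r$. For the squared loss and every learner, there are a sequence and an admissible $\mathbf u$ with $r(\mathbf u)\le r$ such that*
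$$\mathbb E\,R_T(\mathbf u)\ge\frac r{24}\ln\left(1+\frac{\lfloor T/r\rfloor}2\right).$$

*Proof.* Draw $u^{(1)},\dots,u^{(r)}$ independently and uniformly from $[0,1]$, and set the other weights to zero. Present the first $r$ coordinate vectors cyclically, with Bernoulli labels of mean $u^{(j)}$. After $i$ occurrences of feature $j$, the expected posterior variance of $u^{(j)}$ is $1/(6(i+2))$. Its next occurrence therefore contributes at least $1/(24(i+2))$ to the expected regret. Summing over $i$ and $j$ proves the bound on average, and hence for some outcome. ∎

Thus, for $r\le\sqrt T$ and $\sqrt r\le B\le\mathrm{poly}(T)$, bound (7) is optimal as a function of $r(\mathbf u)$ and $T$ up to one logarithmic factor.

Table 1 compares upper bounds for the squared loss, omitting logarithms. In the last column there are $d=T^{1/3}$ features. Each occurs $\Theta(T^{2/3})$ times with values of constant size, and each co-occurs with $O(1)$ others. The comparator has $s$ weights of constant size. Labels and correlations are arbitrary.

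**Table 1.** Regret bounds on arbitrary sequences

| Method | Polynomial time | Bound | Example |
|---|---|---|---|
| Second-order [1, 14, 24] | yes | $d$ | $T^{1/3}$ |
| Coordinate-wise [17, 18] | yes | $\sum_j\lvert u^{(j)}\rvert\sqrt{n_j}$ | $sT^{1/3}$ |
| Exponential weights [13] | not known | $s$ | $s$ |
| LAT | yes | $r(\mathbf u)$ | $s$ |

Bounded co-occurrence does not make the search for a sparse model easy. Exact cover by 3-sets remains NP-complete when each element lies in at most three sets [12]. Natarajan's reduction [20] then shows that best subset selection is NP-hard even when every $D_j\le7$. A related hardness result holds for online learners that may read only a few features per round [10]. LAT avoids these obstacles because it reads the whole example and never selects a sparse model.

## 6 Conclusion

We showed that a polynomial-time online learner can be charged only for the rounds in which its comparator makes a nonzero prediction. For the squared loss, this replaces the dimension in the classical logarithmic regret bound by the rank of those examples, at the cost of one more logarithm. The method turns each past round into a feature and initializes its weight with the learner's truncated prediction.

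Three questions remain. The first is whether the extra logarithm can be removed. The second is whether the time per round can be made independent of $d$ for sparse examples. The third is whether polynomial time suffices for regret $\mathrm{poly}(s,k,\Lambda)$ against all $s$-sparse comparators on $k$-sparse examples, in particular when the loads follow Zipf's law.

## Appendix

### Proof of Lemma 1

The Sherman–Morrison formula gives $1-\tau_t=(1+\mathbf x_t^\top\mathbf V_{t-1}^{-1}\mathbf x_t)^{-1}$ and
$$\mathbf V_{t-1}^{-1}-\mathbf V_t^{-1}=\frac{\mathbf V_t^{-1}\mathbf x_t\mathbf x_t^\top\mathbf V_t^{-1}}{1-\tau_t}.$$
Summing over $t>i$, we obtain for every vector $\mathbf a$
$$\sum_{t>i}(\mathbf a^\top\mathbf V_t^{-1}\mathbf x_t)^2\le\mathbf a^\top\mathbf V_i^{-1}\mathbf a. \tag{11}$$

**(a)** Expanding $f_t=\mathbf u^\top\mathbf V_t\mathbf V_t^{-1}\mathbf x_t$ gives $f_t=\sum_{i\le t}z_{ti}f_i+\rho_t$, where $\rho_t=\lambda\mathbf u^\top\mathbf V_t^{-1}\mathbf x_t$. By (11) with $i=0$, we have $\|\boldsymbol\rho\|_2^2\le\lambda\|\mathbf u\|_2^2\le1/T$.

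**(b)** Apply (11) with $\mathbf a=\mathbf x_i$, and add $z_{ii}^2\le\tau_i$.

**(c)** Let $\mathbf W_t=\lambda\mathbf I+\sum_{i\in\mathcal S,\,i\le t}\mathbf x_i\mathbf x_i^\top$. Since $\mathbf W_t\preceq\mathbf V_t$, every $t\in\mathcal S$ satisfies
$$\tau_t\le\mathbf x_t^\top\mathbf W_t^{-1}\mathbf x_t\le-\ln(1-\mathbf x_t^\top\mathbf W_t^{-1}\mathbf x_t)=\ln\frac{\det\mathbf W_t}{\det\mathbf W_{t-1}}.$$
If the examples in $\mathcal S$ have rank $r$, the right-hand sides sum to
$$\ln\det(\mathbf W_T/\lambda)\le r\ln(1+T/\lambda)\le r\Lambda. \tag{12}$$

**(d)** For $\mathbf b\in\mathbf R^T$, let
$$J_t(\mathbf u)=\lambda\|\mathbf u\|_2^2+\sum_{i\le t}(b_i-\langle\mathbf u,\mathbf x_i\rangle)^2.$$
Its minimizer is $\mathbf w_t=\mathbf V_t^{-1}\sum_{i\le t}b_i\mathbf x_i$, and $J_t(\mathbf u)=\min J_t+(\mathbf u-\mathbf w_t)^\top\mathbf V_t(\mathbf u-\mathbf w_t)$. Adding the squares one at a time and minimizing gives the recursive least-squares identity
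$$(\mathbf u-\mathbf w_t)^\top\mathbf V_t(\mathbf u-\mathbf w_t)+\sum_{i\le t}\frac{(b_i-\langle\mathbf w_{i-1},\mathbf x_i\rangle)^2}{1+\mathbf x_i^\top\mathbf V_{i-1}^{-1}\mathbf x_i}=J_t(\mathbf u). \tag{13}$$
We also have $(\mathbf Z\mathbf b)_t=\langle\mathbf w_t,\mathbf x_t\rangle$ and
$$b_t-\langle\mathbf w_t,\mathbf x_t\rangle=(1-\tau_t)(b_t-\langle\mathbf w_{t-1},\mathbf x_t\rangle).$$
Thus (13) with $\mathbf u=\mathbf 0$ yields $\|\mathbf b-\mathbf Z\mathbf b\|_2\le\|\mathbf b\|_2$, which proves (d). ∎

### Proof of Lemma 2

Let $(S,Q_-)$ be the state before a round with input $z$, and put $Q_+=Q_-+z^2$. We use the inequalities
$$\cosh a\le e^{a^2/2},\qquad\frac1{Q_+}+\frac{z^2}{Q_+^2}\le\frac1{Q_-},\qquad e^{z^2/(2Q_+)}\le\sqrt{Q_+/Q_-}.$$
They give
$$\frac{\Phi(S+z,Q_+)+\Phi(S-z,Q_+)}2=\frac1T\sqrt{\frac q{Q_+}}\,e^{(S^2+z^2)/(2Q_+)}\cosh\frac{Sz}{Q_+}\le\Phi(S,Q_-).$$
The function $g\mapsto\Phi(S-gz,Q_+)$ is convex, so it lies below its chord on $[-1,1]$. Hence
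$$\Phi(S-gz,Q_+)\le\Phi(S,Q_-)-gp.$$
Summing over the rounds, with $(S,Q)$ now the final state, we obtain
$$\sum_tg_t(p_t-\phi z_t)\le1/T+\phi S-\Phi(S,Q).$$

If $S^2\le2Q\ln(1+|\phi|QT^{3/2}q^{-1/2})$, this proves (4). Otherwise $\Phi(S,Q)\ge|\phi|\sqrt{TQ}$. The Cauchy–Schwarz inequality gives $|S|\le\sqrt{TQ}$, so in this case the right-hand side is at most $1/T$. ∎

### Proof of Theorem 1

Put $\phi_i=f_i-c_i$, so that $|\phi_i|\le2B$. By Lemma 1(b), bettor $i$ ends with $Q\le3\tau_i$. The logarithm in (4) is then at most $\ln(1+6BT^{3/2})\le\Lambda$. Therefore
$$\sum_{t\ge i}g_t(p_{ti}-\phi_iz_{ti})\le1/T+\gamma_i|\phi_i|. \tag{14}$$
By (2), (5) and Lemma 1(a),
$$\sum_tg_t\Delta_t\le\sum_i\sum_{t\ge i}g_t(p_{ti}-\phi_iz_{ti})-\sum_tg_t\rho_t\le2+\sum_t\gamma_t|f_t-c_t|.$$
Together with (1), this gives
$$R_T(\mathbf u)\le2+\sum_t\left\{\gamma_t|f_t-c_t|-\mu\Delta_t^2\right\}.$$

If $\mu=0$, then $c_t=0$ and (6) follows. If $\mu>0$, we bound each summand in two ways. First, $|c_t|\le|f_t|+[|\Delta_t|-\theta_t]_+$, so
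$$\gamma_t|f_t-c_t|\le2\gamma_t|f_t|+\gamma_t\frac{\Delta_t^2}{4\theta_t}=2\gamma_t|f_t|+\mu\Delta_t^2.$$
Second, $|c_t-\hat y_t|\le\theta_t$, so
$$\gamma_t|f_t-c_t|\le\gamma_t|\Delta_t|+\gamma_t\theta_t\le\mu\Delta_t^2+\frac{\gamma_t^2}{2\mu}.$$
Consequently,
$$\gamma_t|f_t-c_t|-\mu\Delta_t^2\le\min\left\{2\gamma_t|f_t|,\ \frac{\gamma_t^2}{2\mu}\right\}, \tag{15}$$
which proves (6). Lemma 1(c), applied to $\{t:f_t\ne0\}$, gives (7). ∎

### Proof of Corollary 2

Write $n_j=n_j(\mathbf M)$, and let $d_l=|\{j:n_j\ge2^l\}|$ for $l\ge0$. Let $\mathcal S_l$ contain the rounds in which the rarest nonzero coordinate of $\mathbf M\mathbf x_t$ has frequency in $[2^l,2^{l+1})$. Then $|\mathcal S_l|\le2^{l+1}d_l$, and the examples in $\mathcal S_l$ have rank at most $d_l$. By Lemma 1(c) and the Cauchy–Schwarz inequality,
$$\sum_t\sqrt{\tau_t}\le\sum_l\sqrt{|\mathcal S_l|\,\Lambda d_l}\le\sqrt{2\Lambda}\sum_l2^{l/2}d_l\le(2+\sqrt2)\sqrt{2\Lambda}\sum_j\sqrt{n_j}.$$
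Substitute this into (6) and use $2\sqrt{12}\,(2+\sqrt2)<24$. ∎

### Proof of Theorem 2

Let $I_t$ indicate that round $t$ is stored, and let $\mathbb E_t$ denote expectation given $I_1,\dots,I_t$. The quantities $\pi_t$, $\hat y_t$ and $c_t$ are determined before $I_t$ is drawn. In this proof, $\gamma_t=\sqrt{6\Lambda\pi_t}$ and $\mathcal N=\{t:\pi_t<1\}$.

**Number of stored rounds.** Fix a set $\mathcal S$ of rounds whose examples have rank $r$. Let
$$\tilde{\mathbf W}_t=\lambda\mathbf I+\sum_{i\in\mathcal S,\,i\le t}I_i\mathbf x_i\mathbf x_i^\top/\pi_i\preceq\tilde{\mathbf V}_t.$$
Storing a round $t\in\mathcal S$ multiplies its determinant by $1+\mathbf x_t^\top\tilde{\mathbf W}_{t-1}^{-1}\mathbf x_t/\pi_t\ge2$. Moreover, $\mathbb E\tilde{\mathbf W}_T$ is the matrix $\mathbf W_T$ in (12). Concavity of $\ln\det$ gives
$$\mathbb E\sum_{t\in\mathcal S}\pi_t=\mathbb E\sum_{t\in\mathcal S}I_t\le\frac{r\Lambda}{\ln2}. \tag{16}$$
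Taking all rounds proves the storage bound. A round costs $O(kd)$ operations, plus $O(k)$ for each stored round. Each storage costs $O(d^2)$ to update the inverse. This proves the time bound.

**Energy of the inputs.** If $t\in\mathcal N$ is stored, the inverse decreases by $\tilde{\mathbf V}_{t-1}^{-1}\mathbf x_t\mathbf x_t^\top\tilde{\mathbf V}_{t-1}^{-1}/(2\pi_t)$. This happens with probability $\pi_t$, and the inverse never increases. Hence, for every fixed vector $\mathbf a$,
$$\mathbb E_i\sum_{t>i,\ t\in\mathcal N}(\mathbf a^\top\tilde{\mathbf V}_{t-1}^{-1}\mathbf x_t)^2\le2\,\mathbf a^\top\tilde{\mathbf V}_i^{-1}\mathbf a. \tag{17}$$

For $t\in\mathcal N$, we have $f_t=\sum_{i<t}I_iz_{ti}f_i+\rho_t$ with $\rho_t=\lambda\mathbf u^\top\tilde{\mathbf V}_{t-1}^{-1}\mathbf x_t$. By (17) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{t\in\mathcal N}|\rho_t|\le\sqrt2$.

If round $i$ is stored, then $\mathbf x_i^\top\tilde{\mathbf V}_i^{-1}\mathbf x_i\le\pi_i$. By (17), the final state of its bettor satisfies $\mathbb E_iQ\le3/\pi_i$.

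**Regret.** Apply Lemma 2 with $\phi_i=f_i-c_i$. The right-hand side of (4) is increasing and concave in $Q$, since a geometric mean of nonnegative concave functions is concave. By Jensen's inequality, the expected contribution of bettor $i$, given $I_1,\dots,I_{i-1}$, is at most
$$\frac1T+|\phi_i|\sqrt{6\pi_i\ln\big(1+6BT^{3/2}\pi_i^{-1/2}\big)}.$$
The expression under the root increases with $\pi_i$. Replacing $\pi_i$ by $\max\{\pi_i,(BT)^{-2}\}$ makes the logarithm at most $\Lambda$. Since $|\phi_i|\le2B$, the contribution is at most $(1+5\sqrt\Lambda)/T+\gamma_i|\phi_i|$.

For $t\notin\mathcal N$, we have $g_t\Delta_t\le|f_t|$. Summing as in the proof of Theorem 1 gives
$$\mathbb E\,R_T(\mathbf u)\le3+5\sqrt\Lambda+\mathbb E\sum_t\left\{\gamma_t|f_t-c_t|-\mu\Delta_t^2+\mathbf 1[t\notin\mathcal N]\,|f_t|\right\}.$$
Each summand is at most $\mathbf 1[f_t\ne0]\,\gamma_t^2/(2\mu)$. For $t\in\mathcal N$, this follows from (15). For $t\notin\mathcal N$, the summand is $(1+\gamma_t)|f_t|-\mu f_t^2$, and $(1+\gamma_t)^2\le2\gamma_t^2$ because $\gamma_t=\sqrt{6\Lambda}>4$. Finally, apply (16) to $\{t:f_t\ne0\}$ and use $3/\ln2<5$. ∎

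### Proof of Lemma 3

Write
$$\bar f_t=\langle\mathbf u,\bar{\mathbf x}_t\rangle,\qquad v_t=f_t-\bar f_t,\qquad e_t=a_t-\bar f_t,\qquad \xi_t=\hat y_t-a_t.$$
Put $\boldsymbol\Omega=\operatorname{diag}(\omega_t)$ and $M=m(1+h)\Lambda^2$.

**Step 1: reduction to three sums.** Apply Lemma 1(a) to the vectors $\mathbf x_t$ and to the vectors $\omega_t\bar{\mathbf x}_t$. This gives $\mathbf f=\mathbf Z\mathbf f+\boldsymbol\rho$ and $\boldsymbol\Omega\bar{\mathbf f}=\mathbf Z'\boldsymbol\Omega\bar{\mathbf f}+\boldsymbol\rho'$. Hence
$$\mathbf f=\mathbf Z\{(\mathbf I-\boldsymbol\Omega)\mathbf f+\boldsymbol\Omega\mathbf v\}+\mathbf Y\boldsymbol\Omega\bar{\mathbf f}+\mathbf Z\boldsymbol\rho'+\boldsymbol\rho.$$
By Lemma 1(d), $\|\mathbf Z\boldsymbol\rho'+\boldsymbol\rho\|_1\le3$. Subtracting from (9), we obtain
$$F_t(\hat y_t)-f_t=\sum_{i\le t}(p_{ti}-\phi_iz_{ti})+\sum_{i\le t}(p'_{ti}-\phi'_iY_{ti})-(\mathbf Z\boldsymbol\rho'+\boldsymbol\rho)_t,$$
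where $\phi_i=\omega_iv_i-(1-\omega_i)\Delta_i$ and $\phi'_i=-\omega_ie_i$.

Since $|\phi_i|\le2B$, inequality (14) applies to the first family of bettors.

For the second family, the ridge objective at zero is at most $T$, so $\lambda\|\mathbf w_t\|_2^2\le T$. Thus $|a_i|\le BT$ and $|\phi_i'|\le2BT$. Let $\tau'_i$ be the diagonal entries of $\mathbf Z'$. By Lemma 1(b) and (d), bettor $i$ ends with $Q'_i\le1/T+8\tau'_i\le9$. The logarithm in (4) is at most $\ln(1+18BT^3)\le\Lambda$. By Lemma 1(c),
$$2\Lambda\sum_iQ_i'\le2\Lambda(1+8h\Lambda)\le16M.$$

The choice of $\hat y_t$ ensures $g_t\hat y_t\le g_tF_t(\hat y_t)+1/T$. Combining these facts with (1) and the Cauchy–Schwarz inequality gives
$$R_T(\mathbf u)\le6+\sum_t\gamma_t\omega_t|v_t|+\sum_t\gamma_t(1-\omega_t)|\Delta_t|+\Big(16M\sum_t\omega_te_t^2\Big)^{1/2}-\mu\|\boldsymbol\Delta\|_2^2. \tag{18}$$

**Step 2: accuracy of the reference model.** Let $W=\sum_t\omega_t(\hat y_t-\bar f_t)^2$. Apply (13) to the vectors $\sqrt{\omega_t}\,\bar{\mathbf x}_t$ and the targets $\sqrt{\omega_t}\,\hat y_t$. Its right-hand side is at most $1+W$ at all times. By (8), $\omega_t\kappa_t\le\tau_t/m\le1$. Also $e_t^2\le\kappa_t(\mathbf u-\mathbf w_{t-1})^\top\mathbf U_{t-1}(\mathbf u-\mathbf w_{t-1})$. Therefore
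$$\sum_t\omega_t\xi_t^2\le2(1+W),\qquad\omega_te_t^2\le\frac{\tau_t}m(1+W). \tag{19}$$

Outside $\mathcal O$, we have $\hat y_t-\bar f_t=\Delta_t$. On $\mathcal O$, we use $\hat y_t-\bar f_t=\xi_t+e_t$, together with $\omega_t\xi_t^2\le\vartheta_t^2$ from (8). The hypothesis $\sum_{t\in\mathcal O}\tau_t\le m/4$ gives
$$W\le\|\boldsymbol\Delta\|_2^2+2\sum_{t\in\mathcal O}\vartheta_t^2+\frac{1+W}2,\qquad\sum_{t\in\mathcal O}\vartheta_t^2\le\frac{24\Lambda m}{\mu^2}.$$
It follows that
$$1+W\le K,\qquad\text{where }K=2+2\|\boldsymbol\Delta\|_2^2+96\Lambda m/\mu^2.$$
Since $e_t=(\hat y_t-\bar f_t)-\xi_t$ and $v_t=(\hat y_t-\bar f_t)-\Delta_t$, we conclude that
$$\sum_t\omega_t\xi_t^2\le2K,\qquad\sum_t\omega_te_t^2\le6K,\qquad\sum_t\omega_tv_t^2\le3K. \tag{20}$$

**Step 3: bounding the three sums.** The first sum in (18) is supported on $\mathcal O$, and $\sum_{t\in\mathcal O}\gamma_t^2\le1.5\Lambda m$. By (20), it is at most $\sqrt{4.5MK}$. The square-root term is at most $\sqrt{96MK}$.

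The second sum involves only rounds with $\omega_t<1$. By (8), each such round is of at least one of two kinds.

- In the first kind, $\omega_t\kappa_t=\tau_t/m$. As in (12),
 $$\sum_t\omega_t\kappa_t\le2\sum_t\ln(1+\omega_t\kappa_t)=2\ln\det(\mathbf U_T/\lambda)\le2h\Lambda.$$
 These rounds therefore have $\sum\gamma_t^2\le12M$.
- In the second kind, $\omega_t\xi_t^2=\vartheta_t^2$. By (20), these rounds have $\sum\gamma_t^2\le\mu^2K/8$.

Since $\|\boldsymbol\Delta\|_2^2\le K/2$, the second sum is at most $\sqrt{6MK}+\mu K/4$.

The three terms together are at most
$$15\sqrt{MK}+\frac{\mu K}4\le\frac{\mu K}2+\frac{225M}{\mu}.$$
When we substitute the value of $K$, the term $\mu\|\boldsymbol\Delta\|_2^2$ in (18) cancels. This leaves
$$R_T(\mathbf u)\le6+\mu+\frac{48\Lambda m}{\mu}+\frac{225M}{\mu}\le\frac{280M}{\mu}.\qquad∎$$

### Proof of Theorem 3

Fix $h$, and let $L$ be the least power of two that is at least $\max\{1,L_{(h+1)}\}$. Loads are at most $T$, so $L$ belongs to the grid. At this level, at most $h$ features ever enter $H_t$.

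If $t\in\mathcal O$, some feature used by $\mathbf u$ occurs in $\mathbf x_t$ and has cumulative load at most $L$, round $t$ included. Each such feature accounts for total leverage at most $L$. Thus
$$\sum_{t\in\mathcal O}\tau_t\le\min\{sL,T\}.$$
Let $m$ be the least power of two that is at least $4\min\{sL,T\}$. It belongs to the grid, and $m\le16s(1+L_{(h+1)})$. Lemma 3 gives (10) for the copy with these parameters.

A loss that is 1-Lipschitz and $2\mu$-strongly convex on $[-1,1]$ is $2\mu$-exp-concave there. For such losses, the exponentially weighted average of $N$ predictors has regret at most $(\ln N)/(2\mu)$ against each of them [2, Section 3.3]. Here $N\le(2+\log_2T)^2$, so this term is absorbed in (10). The running time follows from the number of copies and the bound on the bisection steps. ∎
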